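# Saddle point problems with pairs of bifunctions: sharp convexity conditions and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**
Balaj proved that a bifunction $\varphi(x,y)$, lower semicontinuous in $x$ and upper semicontinuous in $y$, has a saddle point on a product of compact convex sets if it is dominated, for both players, by a convex–concave bifunction $\psi$. We determine what survives on such sets when convexity is required of $\varphi$ and concavity of $\psi$. Semistrict quasiconvexity of $\varphi$ and quasiconcavity of $\psi$ suffice, but semistrictness cannot be dropped, even for smooth bifunctions on a square. We then allow an error $\varepsilon$ in the domination, with $\varphi$ convex in $x$ and valued in $[0,1]$, and $\psi$ quasiconcave in $y$. The largest possible duality gap is $\varepsilon\log_2(1/\varepsilon)+O(\varepsilon)$ when $y$ is a real variable, and it has the same order in every fixed dimension. For fixed $\varepsilon>0$, however, it tends to the trivial bound $1$ as the dimension grows.

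**Keywords** Saddle point · Two-function minimax theorem · Semistrict quasiconvexity · Duality gap · Equilibrium problem

## 1 Introduction and preliminaries

Let $X$ and $Y$ be nonempty convex subsets of Hausdorff topological vector spaces. The saddle point problem for $\varphi:X\times Y\to\mathbb R$ reads:

$$\text{find }(x_0,y_0)\in X\times Y\text{ such that }\varphi(x_0,y)\le\varphi(x,y_0),\ \ \forall (x,y)\in X\times Y. \tag{SP}$$

Throughout the paper we assume that

$$\varphi\text{ is lower semicontinuous in }x\text{ and upper semicontinuous in }y. \tag{1}$$

For compact $X$ and $Y$, problem (SP) is then solvable if and only if the number

$$\operatorname{gap}\varphi=\inf_{x\in X}\sup_{y\in Y}\varphi(x,y)-\sup_{y\in Y}\inf_{x\in X}\varphi(x,y)$$

is zero. By Sion's theorem [10], this is so when $\varphi$ is quasiconvex in $x$ and quasiconcave in $y$. We also need a notion lying between convexity and quasiconvexity.

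**Definition 1** A quasiconvex function $u:X\to\mathbb R$ is *semistrictly quasiconvex* if $u(x)\ne u(x')$ implies $u<\max\{u(x),u(x')\}$ on the open segment $]x,x'[$. A function is *semistrictly quasiconcave* if its negative is semistrictly quasiconvex.

In the two-function minimax theorems of Fan [4], Liu [8], Simons [9] and Kindler [6], the hypotheses are shared between two bifunctions. Balaj [1] used a different relation between two bifunctions, in which the variables may be changed by arbitrary maps; see [5] for a set-valued development. His condition for saddle points is the case $\varepsilon=0$ of the following one.

**Definition 2** Let $\varepsilon\ge0$. A bifunction $\psi:X\times Y\to\mathbb R$ *$\varepsilon$-dominates* $\varphi$ if there are maps $h:X\to X$ and $k:Y\to Y$ such that

$$\psi(h(a),y)\le\varphi(a,y)+\varepsilon,\quad\forall a\in X,\ y\in Y, \tag{2}$$

$$\varphi(x,b)\le\psi(x,k(b)),\quad\forall x\in X,\ b\in Y. \tag{3}$$

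When $\varepsilon=0$ we say that $\psi$ *dominates* $\varphi$.

No continuity is required of $\psi$, $h$ or $k$. Together, (2) and (3) give

$$\varphi(h(a),b)\le\varphi(a,k(b))+\varepsilon,\quad\forall a\in X,\ b\in Y. \tag{4}$$

According to [1, Theorem 5], problem (SP) is solvable if $\varphi$ is dominated by a bifunction convex in $x$ and concave in $y$, and there are a compact set $K\subseteq X\times Y$ and $(a^0,b^0)\in X\times Y$ such that

$$\varphi(a^0,y)<\varphi(x,b^0),\quad\forall(x,y)\in(X\times Y)\setminus K. \tag{5}$$

For compact $X$ and $Y$, condition (5) is automatic. We ask how far this theorem can be improved.

In Sect. 2 we let each of its two convexity assumptions be weakened, or moved from $\psi$ to $\varphi$. For compact sets we decide all 36 resulting statements. The delicate case is the *split* one, where $\varphi$ carries one assumption and $\psi$ the other.

Section 3 contains the lower bounds. Under Balaj's convexity assumptions, $\varepsilon$-domination on compact sets gives $\operatorname{gap}\varphi\le\varepsilon$. If instead $\varphi$ is convex in $x$ with values in $[0,1]$ and $\psi$ is quasiconcave in $y$, the sharp order in each fixed dimension of $Y$ is $\varepsilon\log(1/\varepsilon)$. No nontrivial bound holds in all dimensions, although the gap is always zero when $\varepsilon=0$.

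Section 4 gives a version of Sion's theorem for complete classes of strategies, and an existence result for equilibrium problems with a best possible constant.

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The simplex of probability vectors on a finite set $V$ is denoted by $\Delta(V)$, and its vertices are identified with the elements of $V$. The supremum of an empty set of nonnegative numbers is $0$.

## 2 Saddle point problems

We begin with two cases that yield to classical arguments. Case (a) uses the fixed point method of Fan [4] and Browder [3]. Case (b) is a reduction to a matrix game, in the spirit of [9].

**Theorem 1** *Let $\psi$ $\varepsilon$-dominate $\varphi$, and assume one of the following:*

*(a) $\psi$ is quasiconvex in $x$ and quasiconcave in $y$;*

*(b) $\varphi$ is convex in $x$ and $\psi$ is concave in $y$.*

*If $X$ and $Y$ are compact, then $\operatorname{gap}\varphi\le\varepsilon$. If $\varepsilon=0$ and (5) holds, then (SP) has a solution.*

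*Proof* The sets
$$M(a,b)=\{(x,y):\varphi(x,b)\le\varphi(a,y)+\varepsilon\}$$
are closed by (1). In both situations one of them is compact, and a common point gives the conclusion. So it suffices to find, for nonempty finite sets $A\subseteq X$ and $B\subseteq Y$, a point belonging to all $M(a,b)$ with $a\in A$, $b\in B$.

(a) Put $P=\operatorname{conv}h(A)$ and $Q=\operatorname{conv}k(B)$. If there is no such point, then for some real $\alpha$,
$$\max_{y\in Q}\min_{a\in A}\varphi(a,y)<\alpha,\qquad \min_{x\in P}\max_{b\in B}\varphi(x,b)>\alpha+\varepsilon.$$
Take continuous partitions of unity $(p_a)$ on $Q$ and $(q_b)$ on $P$, subordinate to the open covers by the sets $\{\varphi(a,\cdot)<\alpha\}$ and $\{\varphi(\cdot,b)>\alpha+\varepsilon\}$. Brouwer's theorem gives $(x,y)\in P\times Q$ with
$$x=\sum_a p_a(y)h(a),\qquad y=\sum_b q_b(x)k(b).$$
By (2) and quasiconvexity, $\psi(x,y)<\alpha+\varepsilon$. By (3) and quasiconcavity, $\psi(x,y)>\alpha+\varepsilon$, a contradiction.

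(b) By von Neumann's minimax theorem, there are $p\in\Delta(A)$, $q\in\Delta(B)$ and $v\in\mathbb R$ such that
$$\sum_{a'}p_{a'}\varphi(h(a'),b)\le v\le\sum_{b'}q_{b'}\varphi(h(a),b'),\quad\forall a\in A,\ b\in B.$$
For $x=\sum_a p_ah(a)$ and $y=\sum_b q_bk(b)$ we obtain $\varphi(x,b)\le v\le\psi(h(a),y)\le\varphi(a,y)+\varepsilon$. ∎

For the other split cases we work with finite systems of points of $X$.

**Definition 3** Let $\beta\in\mathbb R$. A tuple $\mathbf x=(x_0,\dots,x_N)\in X^{N+1}$ is a *$\beta$-cover* if $\min_i\varphi(x_i,y)\le\beta$ for every $y\in Y$.

If $Y$ is compact and $\beta>\sup_y\inf_x\varphi(x,y)$, a $\beta$-cover exists, because the open sets $\{\varphi(x,\cdot)<\beta\}$ cover $Y$. By (1), the $\beta$-covers of length $N+1$ form a closed subset of $X^{N+1}$.

To a $\beta$-cover with $N\ge1$ we attach the sets
$$T=\{y\in Y:\varphi(x_i,y)>\beta\text{ for }2\le i\le N\},\qquad S_j=\{y\in T:\varphi(x_j,y)>\beta\}\quad(j=0,1).$$
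Here $T=Y$ if $N=1$. On $S_j$ we have $\varphi(x_{1-j},\cdot)\le\beta$, so $S_0\cap S_1=\emptyset$. We say that $a\in[x_0,x_1]$ is *of type $j$* if, for every $b\in Y$,

$$\varphi(h(z),b)>\beta+\varepsilon\ \text{ for all }z\in\{a,x_2,\dots,x_N\}\ \Longrightarrow\ k(b)\in S_j. \tag{6}$$

The next lemma adapts the connectedness argument of Wu [12]; see also [7, 11]. In those works a second connectedness argument shows that the type cannot change along the segment. That step is unavailable here, since $h$ may jump.

**Lemma 2** *Let $\varphi$ be quasiconvex in $x$ and $\varepsilon$-dominated by a bifunction $\psi$ quasiconcave in $y$. Let $(x_0,\dots,x_N)$ be a $\beta$-cover with $N\ge1$. Then:*

*(i) every point of $[x_0,x_1]$ is of at least one type, and $x_j$ is of type $j$ for $j=0,1$;*

*(ii) if $a_0$ is of type $0$ and $a_1$ is of type $1$, then $(h(a_0),h(a_1),h(x_2),\dots,h(x_N))$ is a $(\beta+\varepsilon)$-cover.*

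*Proof* (i) For $a\in[x_0,x_1]$ consider the convex set
$$R(a)=\{y\in Y:\psi(h(z),y)>\beta+\varepsilon\text{ for all }z\in\{a,x_2,\dots,x_N\}\}.$$
By (3), the point $a$ is of type $j$ whenever $R(a)\subseteq S_j$. By (2) and the quasiconvexity of $\varphi$, we have $R(x_j)\subseteq S_j$ and $R(a)\subseteq S_0\cup S_1$.

Suppose that there are $y_j\in R(a)\cap S_j$ for $j=0,1$. Choose $\gamma>\beta$ such that $\varphi(x_j,y_j)\ge\gamma$ and $\psi(h(z),y_j)\ge\gamma+\varepsilon$ for both $j$ and all $z\in\{a,x_2,\dots,x_N\}$. Quasiconcavity and (2) give $\varphi(z,\cdot)\ge\gamma$ on $[y_0,y_1]$ for these $z$. Hence the two sets
$$\{y\in[y_0,y_1]:\varphi(x_j,y)\ge\gamma\}\subseteq S_j\qquad(j=0,1)$$
cover the segment. They are nonempty, closed and disjoint, which is impossible.

(ii) Otherwise, (6) would give $k(b)\in S_0\cap S_1$ for some $b$. ∎

**Theorem 3** *Let $X$ and $Y$ be compact. If $\varphi$ is semistrictly quasiconvex in $x$ and is dominated by a bifunction $\psi$ quasiconcave in $y$, then (SP) has a solution.*

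*Proof* Fix $\beta>\sup_y\inf_x\varphi(x,y)$, and let $N+1$ be the least length of a $\beta$-cover. It suffices to show that $N=0$, for then $\inf_x\sup_y\varphi(x,y)\le\beta$.

Suppose that $N\ge1$, and let $\mathcal C$ be the compact set of $\beta$-covers of length $N+1$. For $j=0,1$ define
$$F_j(\mathbf x)=\max_{y\in Y}\ \prod_{i\ne1-j}\big(\varphi(x_i,y)-\beta\big)^+,\qquad\mathbf x\in\mathcal C.$$
The product is upper semicontinuous in $y$ and lower semicontinuous in $\mathbf x$. Thus the maximum is attained and $F_j$ is lower semicontinuous. Moreover $F_j>0$ on $\mathcal C$, since otherwise $x_{1-j}$ could be deleted.

Let $\mathbf x$ minimize $F_0+F_1$ on $\mathcal C$, and put $a=(x_0+x_1)/2$. By symmetry we may assume that $a$ is of type $0$. By Lemma 2,
$$\mathbf x'=(h(a),h(x_1),\dots,h(x_N))\in\mathcal C,$$
and (4) gives $F_1(\mathbf x')\le F_1(\mathbf x)$.

Let $b$ attain the maximum in $F_0(\mathbf x')$. All the factors are positive at $b$, so $y=k(b)\in S_0$ by (6). Hence $\varphi(x_1,y)\le\beta<\varphi(x_0,y)$, and semistrict quasiconvexity yields
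$$\varphi(h(a),b)\le\varphi(a,y)<\varphi(x_0,y).$$
Also $\beta<\varphi(h(x_i),b)\le\varphi(x_i,y)$ for $i\ge2$. It follows that $F_0(\mathbf x')<F_0(\mathbf x)$, contrary to the choice of $\mathbf x$. ∎

Semistrictness plays no role in Sion's theorem or in Theorem 1(a). In Theorem 3 it cannot be dropped.

*Example 1* Let $X=Y=[-1,1]$. Take a nondecreasing $C^\infty$ function $\sigma$ on $[-1,1]$ with $\sigma(-1)=-1$ and $\sigma=1$ on $[0,1]$. Take also an odd increasing homeomorphism $\theta$ of $[-1,1]$. Define
$$\varphi(x,y)=\theta(y)^+\sigma(x)+\theta(y)^-\sigma(-x),$$
$$\psi(x,y)=\frac{1+\theta(y)}2\,\sigma(x)+\frac{1-\theta(y)}2\,\sigma(-x).$$
Each $\varphi(\cdot,y)$ is monotone, hence quasiconvex. Each $\psi(x,\cdot)$ is monotone, hence quasiconcave. Since one of $\sigma(x),\sigma(-x)$ equals $1$,
$$\psi(x,y)-\varphi(x,y)=\frac{1-|\theta(y)|}2\big(\sigma(x)+\sigma(-x)\big)\ge0.$$
So (3) holds with $k$ the identity. For $a\ge0$ we have $\varphi(a,y)\ge\theta(y)=\psi(1,y)$, and for $a<0$ we have $\varphi(a,y)\ge-\theta(y)=\psi(-1,y)$. Thus $\psi$ dominates $\varphi$.

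Nevertheless $\max_y\varphi(x,y)=1$ for every $x$, while $\min_x\varphi(x,y)=-|\theta(y)|$. Therefore $\operatorname{gap}\varphi=1$.

With $\theta(y)=y$, the bifunction $\psi$ is affine in $y$. With $\theta(y)=\operatorname{sgn}(y)\,e^{1-1/y^2}$ and $\theta(0)=0$, both bifunctions are of class $C^\infty$.

**Corollary 4** *Let $X$ and $Y$ be compact and let $\psi$ dominate $\varphi$. Require one of $\varphi,\psi$ to be convex, semistrictly quasiconvex or quasiconvex in $x$. Require one of them to be concave, semistrictly quasiconcave or quasiconcave in $y$.*

*Exactly six of these 36 pairs of requirements fail to guarantee a solution of (SP). They are those in which the requirements fall on different bifunctions and the one on $\varphi$ is mere quasiconvexity or mere quasiconcavity.*

*Proof* If both requirements fall on $\psi$, apply Theorem 1(a). If both fall on $\varphi$, apply it with $\varphi$ in place of $\psi$. If the first falls on $\varphi$ and the second on $\psi$, use Theorem 3 and Example 1 with $\theta(y)=y$. The remaining case reduces to this one by exchanging the variables and changing the signs of both bifunctions, which preserves (1) and domination. ∎

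*Remark 1* Example 1 cannot be made real analytic. Let $u$ be quasiconvex on $[0,1]$, with $u(0)<u(t)=u(1)$ for some $t\in\,]0,1[$. For $s\in[t,1]$ we have $u(s)\le u(1)$ and $u(t)\le\max\{u(0),u(s)\}$. So $u$ is constant on $[t,1]$ but not on $[0,1]$. Consequently, quasiconvexity suffices in Theorem 3 if every $\varphi(\cdot,y)$ is real analytic along segments.

*Remark 2* In Liu's theorem [8], the smaller of two bifunctions is quasiconcave in $y$ and the larger is quasiconvex in $x$. The inequality $\psi(h(x),y)\le\varphi(x,y)$ has this form. However, that theorem needs the smaller bifunction to be lower semicontinuous in $x$, so it does not yield Theorem 3.

In contrast with Theorem 1, compactness in Theorem 3 cannot be replaced by (5).

*Example 2* Let $X=[0,1]$ and $Y=[0,\infty[$. Put
$$\varphi(x,0)=1-x,\qquad\varphi(0,y)=-1\ \ (y>0),\qquad\varphi(x,y)=(1+x)y\ \ (x,y>0).$$
Put $\psi(0,\cdot)=\varphi(0,\cdot)$, and $\psi(x,y)=1-x+y$ for $x>0$. Then (1) holds, $\varphi$ is strictly monotone in $x$, and $\psi$ is monotone in $y$. Domination holds with $k(b)=2b$, $h(0)=0$ and $h(a)=1$ for $a>0$. Condition (5) holds with $a^0=b^0=0$ and $K=X\times\{0\}$. Yet $\inf_x\sup_y\varphi=1$ and $\sup_y\inf_x\varphi=0$.

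## 3 Approximate domination, lower bounds for the gap

Denote by $\Gamma_d(\varepsilon)$ the supremum of $\operatorname{gap}\varphi$ over all data such that:

- $X$ and $Y$ are compact and convex, and $\dim Y\le d$;
- $\varphi:X\times Y\to[0,1]$ satisfies (1) and is convex in $x$;
- $\varphi$ is $\varepsilon$-dominated by a bifunction quasiconcave in $y$.

Trivially $\Gamma_d(\varepsilon)\le1$, and $\Gamma_d(0)=0$ by Theorem 3. With "concave" in place of "quasiconcave", Theorem 1(b) would give the bound $\varepsilon$.

For a $\beta$-cover $\mathbf x$ with $N\ge1$ and its attached set $T$, put
$$E_j(\mathbf x,\beta)=\sup_{y\in T}\big(\varphi(x_j,y)-\beta\big)^+\qquad(j=0,1).$$
Deleting $x_{1-j}$ from $\mathbf x$ leaves a $(\beta+E_j(\mathbf x,\beta))$-cover.

**Lemma 5** *In the setting of Lemma 2, let $Y$ be compact and $\varphi$ convex in $x$. For every $\rho>1/2$ there is a $(\beta+\varepsilon)$-cover $\mathbf x'$ of length $N+1$ such that*
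$$E_0(\mathbf x',\beta+\varepsilon)\,E_1(\mathbf x',\beta+\varepsilon)\le\rho^2\,E_0(\mathbf x,\beta)\,E_1(\mathbf x,\beta).$$

*Proof* Choose a positive integer $m$ with $1+1/m\le2\rho$, and write $a_t=(1-t)x_0+tx_1$. Let $t$ be the largest number in $\{0,\frac1m,\dots,\frac{m-1}m\}$ for which $a_t$ is of type $0$. Then $a_{t+1/m}$ is of type $1$. Let $\mathbf x'$ be the cover that Lemma 2(ii) gives for these two points.

If $b$ contributes a positive value to $E_0(\mathbf x',\beta+\varepsilon)$, then $y=k(b)\in S_0$ by (6), and so $\varphi(x_1,y)\le\beta$. By (4) and convexity,
$$\varphi(h(a_t),b)-\beta-\varepsilon\le\varphi(a_t,y)-\beta\le(1-t)\big(\varphi(x_0,y)-\beta\big).$$
Hence $E_0(\mathbf x',\beta+\varepsilon)\le(1-t)E_0(\mathbf x,\beta)$. In the same way, $E_1(\mathbf x',\beta+\varepsilon)\le(t+\frac1m)E_1(\mathbf x,\beta)$. Finally,
$$(1-t)\Big(t+\frac1m\Big)\le\frac14\Big(1+\frac1m\Big)^2\le\rho^2.\qquad∎$$

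**Theorem 6** *For $d\ge1$ and $0<\varepsilon\le1/2$,*
$$\varepsilon\Big(\log_2\frac1\varepsilon-1\Big)\le\Gamma_d(\varepsilon)\le\varepsilon+d\,\varepsilon\Big(\log_2\frac1\varepsilon+2\Big).$$
*In particular, $\Gamma_1(\varepsilon)=\varepsilon\log_2(1/\varepsilon)+O(\varepsilon)$. The lower bound is realized by continuous bifunctions on the product of a triangle and a segment.*

*Proof* *Lower bound.* Let $X=\{(s,t):s,t\ge0,\ s+t\le1\}$ and $Y=[-1,1]$. The function
$$w(r)=\varepsilon\log_2\frac{1+\varepsilon}{r+\varepsilon}$$
is convex and nonnegative on $[0,1]$, with $w(1)=0$. Define
$$\varphi((s,t),y)=w(s+t)+s\,y^-+t\,y^+,$$
$$\psi((s,t),y)=w(s+t)+\min\{s,t\}+(s-t)^+y^-+(t-s)^+y^+.$$
Then $\varphi$ is convex in $(s,t)$ and $\psi$ is monotone in $y$. Writing $r=s+t$, we have
$$0\le\varphi\le w(r)+r\le\max\{w(0),1\}=1,$$
because $1+1/\varepsilon\le2^{1/\varepsilon}$.

Since $\psi-\varphi=\min\{s,t\}(1-|y|)\ge0$, condition (3) holds with $k$ the identity. If $s\ge t$, put $h(s,t)=(s,0)$. From $r+\varepsilon\le2(s+\varepsilon)$ we get $w(s)\le w(r)+\varepsilon$, whence
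$$\psi((s,0),y)=w(s)+s\,y^-\le\varphi((s,t),y)+\varepsilon.$$
If $s<t$, put $h(s,t)=(0,t)$ and argue symmetrically. So $\psi$ $\varepsilon$-dominates $\varphi$.

For each $y$, the function $\varphi(\cdot,y)$ vanishes at $(1,0)$ or at $(0,1)$. On the other hand, with $\tau=r/\varepsilon$,
$$\max_y\varphi((s,t),y)\ge w(r)+\frac r2\ge\varepsilon\log_2\frac1\varepsilon-\varepsilon\Big(\log_2(1+\tau)-\frac\tau2\Big).$$
The last bracket is largest at $1+\tau=2/\ln2$, where it is less than $1$. This proves the lower bound.

*Upper bound.* Take data as in the definition of $\Gamma_d(\varepsilon)$, a number $\beta>\sup_y\inf_x\varphi\ge0$, and a $\beta$-cover $(x_i)$. By (2), the convex sets $\{\psi(h(x_i),\cdot)>\beta+\varepsilon\}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. By (3), the corresponding points $h(x_i)$ form a $(\beta+\varepsilon)$-cover.

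Put $n=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=\varepsilon(\log_2(1/\varepsilon)+2)$. As $n\varepsilon+2^{-n}<\delta$, there is $\rho>1/2$ with $n\varepsilon+\rho^n\le\delta$.

Consider a $\gamma$-cover with $\gamma\ge0$ and at least two points. It satisfies $E_0E_1\le1$. Applying Lemma 5 $n$ times, we obtain a $(\gamma+n\varepsilon)$-cover with $\min\{E_0,E_1\}\le\rho^n$. Deleting one point gives a shorter $(\gamma+\delta)$-cover. After at most $d$ such reductions a single point remains, so
$$\inf_x\sup_y\varphi(x,y)\le\beta+\varepsilon+d\delta.$$
Now let $\beta$ decrease to $\sup_y\inf_x\varphi$. ∎

We next show that a dependence on the dimension is unavoidable. The construction rests on a property of the barycentric subdivision of a simplex. However its vertices are weighted, a face of bounded codimension avoids all points at which stars of large total weight overlap.

**Lemma 7** *Let $V$ be a nonempty finite set and $\mathcal V$ the family of its nonempty subsets. There are continuous functions $\ell_A:\Delta(V)\to[0,1]$, $A\in\mathcal V$, such that:*

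*(i) $\max_{A}\ell_A(u)=1$ for every $u\in\Delta(V)$;*

*(ii) if $\eta>0$ and $\mu:\mathcal V\to[0,\infty[$ has total mass at most $s$, there is $D\subseteq V$ with $|D|\le s/\eta$ such that $\sum_A\mu(A)\ell_A(u)\le\eta$ for every $u\in\Delta(V)$ vanishing on $D$.*

*Proof* Let $m=|V|$ and
$$\ell_A(u)=\min\Big\{1,\ m^2\Big(\min_{v\in A}u_v-\max_{v\notin A}u_v\Big)^+\Big\}.$$
List the coordinates of $u$ in nonincreasing order and append $0$. The $m$ consecutive differences add up to $\max_vu_v\ge1/m$, so one of them is at least $1/m^2$. This gives (i).

If $\ell_A(u)>0$, then $A=\{v:u_v\ge\tau\}$ for some $\tau>0$. Hence the sets $A$ with $\ell_A(u)>0$ form a chain under inclusion and lie in the support of $u$.

For (ii), start from $D=\emptyset$. As long as there is a chain in $\mathcal V$ of $\mu$-mass greater than $\eta$ whose members are all disjoint from $D$, add to $D$ one element of its smallest member. That element belongs to every member of the chain, so no member is used again. The process therefore stops after at most $s/\eta$ steps. If $u$ vanishes on the final $D$, the chain $\{A:\ell_A(u)>0\}$ has mass at most $\eta$. ∎

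**Theorem 8** *For every $\varepsilon\in\,]0,1[$ there are polytopes $X,Y$, a continuous bifunction $\varphi:X\times Y\to[0,1]$ affine in $x$, and a bifunction $\psi$ quasiconcave in $y$ that $\varepsilon$-dominates $\varphi$, such that*
$$\max_y\min_x\varphi(x,y)=0,\qquad\min_x\max_y\varphi(x,y)\ge1-\varepsilon.$$
*Consequently, $\lim_{d\to\infty}\Gamma_d(\varepsilon)=1$ for every $\varepsilon>0$.*

*Proof* Fix an integer $p\ge2/\varepsilon$, and put $s_n=p^{2n}$ for $0\le n\le p$. Let $V_p$ be a set with $s_p+1$ elements. For $n=p-1,\dots,0$, let $V_n$ be the family of nonempty subsets of $V_{n+1}$. Then $|V_n|>s_n$ for all $n$. Set
$$Y=\{y=(y_0,\dots,y_{p-1}):y_n\in\Delta(V_{n+1})\}.$$
Lemma 7 provides the functions $\ell_A(y_n)$, $A\in V_n$.

Let $Z$ be the finite set of all $z=(D_0,\dots,D_{p-1})$ with $D_n\subseteq V_n$ and $|D_n|\le s_n$, and let $X=\Delta(Z)$. For $z\in Z$ define
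$$\varphi(z,y)=1-\max_{0\le n<p}\ \max_{A\in D_n}\Big(1-\frac np\Big)\ell_A(y_n),$$
and extend $\varphi(\cdot,y)$ affinely to $X$.

For a vertex $z$ with $D_0=\emptyset$, put $\psi(z,y)=n/p$, where $n$ is the least index in $\{1,\dots,p-1\}$ such that $y_{n-1}$ has a positive coordinate in $D_n$. If there is no such index, put $\psi(z,y)=1$. For every other $x\in X$, put $\psi(x,\cdot)=1$. The nonempty upper level sets of $\psi(x,\cdot)$ are products of faces, so $\psi$ is quasiconcave in $y$.

*Condition (3).* Let $b\in Y$. For $1\le n\le p-1$ choose $A_n\in V_n$ with $\ell_{A_n}(b_n)=1$, and let $k(b)_{n-1}$ be the vertex $A_n$ of $\Delta(V_n)$. Choose $k(b)_{p-1}$ arbitrarily. If $\psi(x,k(b))=1$, then (3) is trivial. Otherwise $x$ is a vertex $(D_0,\dots,D_{p-1})$ and $\psi(x,k(b))=n/p$ with $A_n\in D_n$. In that case $\varphi(x,b)\le n/p$ by definition.

*Condition (2).* Let $a=(a_z)_{z\in Z}\in X$. For $0\le n<p$ and $A\in V_n$, let $\mu_n(A)$ be the sum of the $a_z$ over those $z$ for which $A\in D_n$. The total mass of $\mu_n$ is at most $s_n$. Lemma 7, with $\eta=p^{-2}$, gives $D'_{n+1}\subseteq V_{n+1}$ with $|D'_{n+1}|\le s_{n+1}$ such that

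$$y_n\text{ vanishes on }D'_{n+1}\ \Longrightarrow\ \sum_{A\in V_n}\mu_n(A)\ell_A(y_n)\le p^{-2}. \tag{7}$$

Define $h(a)=(\emptyset,D'_1,\dots,D'_{p-1})\in Z$.

Given $y\in Y$, let $r$ be the largest number in $\{0,\dots,p\}$ such that $y_n$ vanishes on $D'_{n+1}$ for all $n<r$. For every $z=(D_0,\dots,D_{p-1})\in Z$,
$$\varphi(z,y)\ge\frac rp-\sum_{n<r}\ \sum_{A\in D_n}\ell_A(y_n).$$
Averaging with the weights $a_z$ and using (7), we get

$$\varphi(a,y)\ge\frac rp-\frac r{p^2}\ge\frac{r-1}p. \tag{8}$$

If $r\le p-2$, then $\psi(h(a),y)=(r+1)/p$. If $r\ge p-1$, then $\psi(h(a),y)=1\le(r+1)/p$. In both cases
$$\psi(h(a),y)\le\varphi(a,y)+\frac2p\le\varphi(a,y)+\varepsilon.$$

*The gap.* For any $a\in X$, each $D'_{n+1}$ is a proper subset of $V_{n+1}$. Hence some $y$ has $r=p$, and (8) gives $\max_y\varphi(a,y)\ge1-1/p\ge1-\varepsilon$. For any $y\in Y$, choose $A\in V_0$ with $\ell_A(y_0)=1$. The vertex $z=(\{A\},\emptyset,\dots,\emptyset)$ then satisfies $\varphi(z,y)=0$.

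The last assertion follows by applying the construction with arbitrarily small $\varepsilon'<\varepsilon$, since $\Gamma_d(\varepsilon)$ is nondecreasing in both $d$ and $\varepsilon$. ∎

*Remark 3* We do not determine the rate of growth in $d$. By Theorem 6, a gap of $1/2$ requires dimension at least of order $1/(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. The dimension used in Theorem 8 is a tower of exponentials of height $O(1/\varepsilon)$.

## 4 Applications

Call $X_0\subseteq X$ a *complete class* if for each $a\in X$ there is $z\in X_0$ with $\varphi(z,\cdot)\le\varphi(a,\cdot)$.

**Corollary 9** *Let $X$ and $Y$ be compact, and let $\varphi$ be semistrictly quasiconvex in $x$. If $\varphi(z,\cdot)$ is quasiconcave for all $z$ in some complete class $X_0$, then (SP) has a solution. The word "semistrictly" cannot be omitted.*

*Proof* Apply Theorem 3 with $\psi(x,\cdot)=\varphi(x,\cdot)$ for $x\in X_0$, and with $\psi(x,\cdot)$ equal to the constant $\max_y\varphi(x,y)$ otherwise. For the last assertion, take $X_0=\{-1,1\}$ in Example 1. ∎

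Our last result concerns the equilibrium problem [2]. In [1, Theorem 1], only the signs of the two bifunctions are compared. With split convexity their sizes matter too, and the admissible loss is a factor strictly less than $2$, whatever the dimension.

**Theorem 10** *Let $X$ be compact, let $0<L<2$, and let $f,g:X\times X\to\mathbb R$ satisfy:*

*(i) $f$ is upper semicontinuous and concave in the first variable, and continuous in the second;*

*(ii) $g$ is quasiconvex in the second variable;*

*(iii) for each $b\in X$ there is $k(b)\in X$ with $g(x,k(b))\le f(x,b)$ for all $x\in X$;*

*(iv) for each $a\in X$ there is $h(a)\in X$ with $g(h(a),y)\ge L\min\{f(a,y),0\}$ for all $y\in X$;*

*(v) there is a nonempty finite set $A\subseteq X$ with $\max_{a\in A}f(a,y)\ge0$ for all $y\in X$.*

*Then some $x_0\in X$ satisfies $f(x_0,y)\ge0$ for all $y\in X$. The statement is false for $L=2$.*

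*Proof* Put $Y=X$, $\varphi=-f$ and $\psi=-g$. By (v) there is a $0$-cover. Let $N+1$ be the least length of one. We have to show that $N=0$, so suppose that $N\ge1$.

The conclusions of Lemma 2 hold with $\beta=\varepsilon=0$. Indeed, (iv) shows that $\psi(h(a),y)>0$ implies $\varphi(a,y)>0$. Thus $R(x_j)\subseteq S_j$ and $R(a)\subseteq S_0\cup S_1$ as before. The disjoint sets $S_0$ and $S_1$ are now open, so the convex set $R(a)$ lies in one of them.

In place of (4) we have $\varphi(h(a),b)\le L\,\varphi(a,k(b))^+$. Choose $\rho>1/2$ with $L\rho<1$. With this inequality, the proof of Lemma 5 turns each $0$-cover $\mathbf x$ of length $N+1$ into a $0$-cover $\mathbf x'$ of the same length such that

$$E_0(\mathbf x',0)\,E_1(\mathbf x',0)\le(L\rho)^2E_0(\mathbf x,0)\,E_1(\mathbf x,0). \tag{9}$$

The function $E_j(\cdot,0)$ is the supremum over $y$ of the product of $\varphi(x_j,y)^+$ and the indicator of the open set $\{\mathbf x:\varphi(x_i,y)>0\text{ for }i\ge2\}$. It is therefore lower semicontinuous. It is also finite, and it is positive by the minimality of $N$. So $E_0E_1$ attains a positive minimum on the compact set of $0$-covers of length $N+1$. This contradicts (9).

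For $L=2$, take $X=[-1,1]$ and
$$f(x,y)=-(1+x)y^+-(1-x)y^-.$$
Let $g(x,\cdot)=f(x,\cdot)$ for $x=\pm1$, and $g(x,\cdot)=-2$ otherwise. Conditions (i)–(v) hold with $A=\{-1,1\}$, with $k$ the identity, and with $h(a)=1$ for $a\ge0$, $h(a)=-1$ for $a<0$. However, $\min_yf(x,y)=-1-|x|<0$ for every $x$. ∎
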